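\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Pj}{\operatorname{P}}
\newcommand{\Ret}{\operatorname{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
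\newcommand{\nL}[1]{\|#1\|_{\cL}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}

\title{TMG: A Tangent-space Multigrid method for the Laplacian on fixed-rank matrices, uniform in mesh, rank and base point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a multigrid cycle for the five-point Laplacian on a square, restricted to a tangent space of the manifold of $n\times n$ matrices of rank $r$. We prove that the preconditioned condition number is at most $5$ for every $n$, every $r$ and every base point, however small its singular values. In exact arithmetic, a cycle costs $O(nr^2)$ operations and $O(r)$ sine transforms, whereas the known direct solver costs $O(nr^2+r^6)$. For the Laplacian on tensor trains of order $d$, a related cycle has condition number $O(\log(dn))$ and cost $O(d^{3/2}nr^3\log(dn))$, again at every base point. In contrast, the projected inverse, block Jacobi, and tangent-space ADI with symmetric shifts each lose a power of $n$ at some base point of rank one. As an application, adaptive regularization with the matrix cycle converges linearly near a nondegenerate minimizer. The rate and the radius of convergence depend on bounds in the energy norm, and the radius also on the smallest singular value, but neither depends otherwise on the mesh or the rank.
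\end{abstract}

\section{Introduction}

Optimization on the manifold $\cM_r$ of $n\times n$ matrices of rank $r$ is an effective way to solve elliptic problems on product domains. An iterate takes $O(nr)$ storage, and the basic geometric operations take $O(nr^2)$ work. The ill-conditioning of the differential operator, however, survives the rank constraint. Gauss--Newton steps, Sobolev gradients and preconditioners for Newton's method all lead to the \emph{tangent equation}
\begin{equation}\label{eq:tangent}
  \Pj_{T}(A\xi+\xi B)=g,\qquad \xi,g\in T=\mathrm{T}_X\cM_r,
\end{equation}
where $A$ and $B$ are one-dimensional discrete Laplacians and $\Pj_T$ is the orthogonal projector onto $T$.

Without the projector, multigrid solves this equation at a rate independent of the mesh, with each cycle costing a bounded multiple of a residual evaluation. It is natural to ask for the same on $T$. The difficulty is that $T$ moves with the iterate. Its elements mix low and high frequencies in proportions dictated by the singular vectors of $X$, and a coarse grid may not represent these vectors at all.

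In this work, we construct a cycle, called TMG, that has both properties on every tangent space of $\cM_r$. Its coarse problems are tangent equations of the same kind, posed on the low frequencies together with at most $r$ additional coordinates per direction. They are defined even when there are fewer than $r$ low frequencies, and they do not involve the singular values of $X$.

Riemannian multigrid on $\cM_r$ was developed by Sutti and Vandereycken \cite{SV}. Porcelli, Riccietti and Sutti \cite{PRS} combined it with adaptive regularization in the method RMAR1 and observed almost constant cycle counts under mesh refinement. Their $O(\varepsilon^{-2})$ complexity bound involves Lipschitz constants in the Frobenius norm and does not explain this observation. Their treatment of $\cM_r$ also assumes that restriction preserves the rank and that the singular values stay away from zero. Elshiaty et al.\ \cite{EPPSV} prove global convergence for a related line-search method. For \eqref{eq:tangent} itself, Vandereycken and Vandewalle \cite{VV} introduced a direct method, which ends with a dense system of order $r^2$ and costs $O(nr^2+r^6)$; see \cite[\S3.3]{BKR}. Kressner, Steinlechner and Vandereycken \cite{KSV} extended it to Tucker tensors and used an overlapping block Jacobi preconditioner for tensor trains. Bioli, Kressner and Robol \cite{BKR} proposed an alternating direction implicit (ADI) iteration on the tangent space as a cheaper substitute. We know of no earlier method for \eqref{eq:tangent} with cost $O(nr^2)$ per step, up to sine transforms, and a rate that is uniform in $n$, $r$ and $X$.

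Several ingredients of our construction are classical. Stabilizing a multilevel recursion by Chebyshev polynomials is the idea of the algebraic multilevel iteration of Axelsson and Vassilevski \cite{AV}. Operators of the form ``multiple of the identity plus a coarse part'' appear in multilevel methods for equations of the second kind \cite{Hackbusch,DD}. Coarse spaces augmented by the current iterate are used for eigenvalue problems \cite{MM}, and Kronecker-product metrics on $\cM_r$ are used in \cite{BKR}. What we add is a chain of truncated Laplacians whose restrictions to a tangent space reduce \emph{exactly} to small problems.

Our main contributions are the following.
\begin{itemize}
\item We prove that TMG preconditions \eqref{eq:tangent} with condition number at most $5$ at every base point (Theorem~\ref{thm:main}). A cycle costs $O(nr^2)$ operations once $A$ and $B$ are diagonalized (Theorem~\ref{thm:cost}).
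\item We deduce local linear convergence of adaptive regularization on $\cM_r$, with mesh-independent rate and radius, under energy-norm bounds at a nondegenerate minimizer (Theorem~\ref{thm:local}).
\item We give a cycle for tensor trains whose condition number is logarithmic in $n$ and $d$, and whose cost is that of $O(\sqrt d\log(dn))$ tangent projections (Theorem~\ref{thm:tt}).
\item We show that three existing approaches to \eqref{eq:tangent} are not uniform in the base point (Proposition~\ref{prop:lower}).
\end{itemize}
All operation counts refer to exact arithmetic. We do not prove that the cycles of \cite{SV,PRS} are themselves mesh independent.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:method} describes TMG, and Section~\ref{sec:theory} contains its analysis and the application to adaptive regularization. Section~\ref{sec:tt} treats tensor trains. Section~\ref{sec:compare} gives the lower bounds for existing preconditioners, and Section~\ref{sec:conclusion} lists some open questions.

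\section{Preliminaries on tangent equations}\label{sec:prelim}

Matrices carry the Frobenius inner product $\ip{\cdot}{\cdot}$, and $\preceq$ is the order on self-adjoint operators. For subspaces $\cU\subseteq\R^m$ and $\cV\subseteq\R^{m'}$ with orthogonal projectors $P_\cU$ and $P_\cV$, we set
\begin{equation}\label{eq:proj}
  T(\cU,\cV)=\cU\otimes\R^{m'}+\R^m\otimes\cV,\qquad
  \Pj_{T(\cU,\cV)}Z=Z-(I-P_\cU)Z(I-P_\cV).
\end{equation}
If $\cU$ and $\cV$ are the column and row spaces of $X\in\cM_r$, this is $\mathrm{T}_X\cM_r$. On coarse levels, we allow $\cU$ and $\cV$ to have different dimensions. For invertible $D$ and $D'$,
\begin{equation}\label{eq:covariance}
  Z\mapsto DZD'^{\top}\quad\text{maps}\quad T(\cU,\cV)\quad\text{onto}\quad T(D\cU,D'\cV).
\end{equation}
Given orthonormal bases $U$ and $V$ of $\cU$ and $\cV$, a tangent vector is stored as $YV^\top+UY'^{\top}$. Suppose that $m'\le m$ and that both subspaces have dimension at most $r$. Then a matrix given by factors with $O(r)$ columns can be projected and put in this form in $O(mr^2)$ operations.

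Let $A$ and $B$ be symmetric positive definite of order $n$. We write
\[
  \cL Z=AZ+ZB,\qquad \nL{Z}^2=\ip{Z}{\cL Z},\qquad \cA=\Pj_T\cL|_T .
\]
By \eqref{eq:covariance}, an orthogonal change of basis lets us assume that $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$. For the five-point Dirichlet Laplacian on $(0,1)^2$ with $n$ interior points per direction, this change of basis is the discrete sine transform, and
\begin{equation}\label{eq:eigs}
  a_k=b_k=4(n+1)^2\sin^2\frac{k\pi}{2(n+1)},\qquad 4k^2\le a_k\le4(n+1)^2 .
\end{equation}
If $Z$ holds the nodal values multiplied by the mesh size, then $\nF{Z}$ and $\nL{Z}$ are the discrete $L^2$ and $H^1_0$ norms.

\section{The Tangent-space Multigrid method}\label{sec:method}

The method replaces the symbol $a+b$ of $\cL$ by a sequence of truncations. With $t_+=\max\{t,0\}$, define
\begin{equation}\label{eq:weight}
  w_c(a,b)=c\bigl(1-(1-a/c)_+(1-b/c)_+\bigr)\quad(0<c<\infty),\qquad w_\infty(a,b)=a+b .
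\end{equation}
If $\max\{a,b\}\ge c$, then $w_c(a,b)=c$. If $a,b\le c$, then
\begin{equation}\label{eq:wbounds}
  \max\{a,b\}\le w_c(a,b)=a+b-ab/c\le a+b .
\end{equation}
The operator $\cW_c$ multiplies the entry $(i,j)$ of a matrix by $w_c(a_i,b_j)$. In particular, $\cW_\infty=\cL$.

A \emph{level} consists of a number $c>0$, diagonal matrices $A$ and $B$ with diagonal entries in $(0,c]$, and subspaces $\cU$ and $\cV$. Its space is $T=T(\cU,\cV)$. Its operator is $\cA=\Pj_T\cW_\infty|_T$ on the finest level and $\cA=\Pj_T\cW_c|_T$ on all other levels. The finest level is given by \eqref{eq:tangent}, with $c$ equal to an upper bound $c_0$ for the eigenvalues of $A$ and $B$.

\subsection{Step definition}
We describe the passage from one level to the next. Quantities on the coarser level carry the superscript $H$, and $c^H=c/13$.

\subsubsection{Fine step}
The role of the smoother is played by a diagonal scaling. Set
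\[
  D_A=\operatorname{diag}\bigl(\max\{1,a_i/c^H\}^{1/4}\bigr),\qquad
  D_B=\operatorname{diag}\bigl(\max\{1,b_j/c^H\}^{1/4}\bigr),\qquad \cD Z=D_AZD_B .
\]
Let $\hat\cU=D_A\cU$ and $\hat\cV=D_B\cV$. By \eqref{eq:covariance}, $\hat T=T(\hat\cU,\hat\cV)$ equals $\cD T$. On this scaled space we consider
\[
  \hat\cA=\Pj_{\hat T}\cW_{c^H}|_{\hat T}.
\]

\subsubsection{Coarse step}
The low frequencies span $S_A=\operatorname{span}\{e_i:a_i<c^H\}$. We enlarge this space to
\begin{equation}\label{eq:enrich}
  E_A=S_A+P_{\hat\cU}S_A .
\end{equation}
Let $J_A$ have orthonormal columns spanning $E_A$, the first of which are the coordinate vectors spanning $S_A$. There are at most $\min\{\dim S_A,\dim\cU\}$ further columns. The matrix $A^H$ is diagonal. It has the entries $a_i<c^H$ in the first positions and the entry $c^H$ in the remaining ones. Finally, $\cU^H=J_A^\top P_{\hat\cU}S_A$.

We define $S_B$, $J_B$, $B^H$ and $\cV^H$ in the same way. The coarse level is $(c^H,A^H,B^H,\cU^H,\cV^H)$, with space $T^H$ and operator $\cA^H$, and the prolongation is
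\[
  \cJ Z=J_AZJ_B^\top .
\]
If $S_A$ or $S_B$ is zero, there is no coarse level and we put $\cJ=0$. This happens after finitely many coarsenings, because every entry of $A^H$ below $c^H$ is an entry of $A$.

\subsection{The cycle}
Algorithm~\ref{alg:tmg} defines a linear operator $\cC\colon T\to T$ on each level in terms of the operator $\cC^H$ on the next.

\begin{algorithm}[TMG cycle $s=\cC g$]\label{alg:tmg}\leavevmode
\begin{enumerate}
\item \textbf{Scaling.} Set $\hat g=\Pj_{\hat T}\cD^{-1}g$. If there is no coarse level, return $s=\cD^{-1}\hat g/c^H$.
\item \textbf{Restriction.} Set $g^H=\cJ^*\hat g$.
\item \textbf{Recursive calls.} Compute $y_1=\cC^Hg^H$, $y_2=\cC^H\cA^Hy_1$ and $y_3=\cC^H\cA^Hy_2$. Set
\[ s^H=(24y_1-9y_2+y_3)/16 . \]
\item \textbf{Prolongation.} Return $s=\cD^{-1}\bigl(\cJ s^H+(\hat g-\cJ g^H)/c^H\bigr)$.
\end{enumerate}
\end{algorithm}

The cycle depends on the base point only through its column and row spaces.

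\section{Theoretical analysis of TMG}\label{sec:theory}

We first bound the condition number, for arbitrary positive diagonal $A$ and $B$. To bound the cost, we need to know that few eigenvalues are small.

\begin{assumption}\label{ass:weyl}
There is a constant $C_0$ such that, for every $t\in(0,1]$, each of $A$ and $B$ has at most $C_0n\sqrt t$ eigenvalues below $tc_0$.
\end{assumption}

By \eqref{eq:eigs}, the five-point Laplacian satisfies Assumption~\ref{ass:weyl} with $c_0=4(n+1)^2$ and $C_0=2$. Adding the same nonnegative shift to $A$, $B$ and $c_0$ preserves the assumption, with the same $C_0$.

\subsection{Uniform convergence}
The proof has three steps. We compare the operator of a level with its scaled truncation, we reduce the truncation to the coarse level, and we show that the recursion does not accumulate losses.

\begin{proposition}[Comparison of the weights]\label{prop:weights}
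Let $c>0$, $\bar c\in[13c,\infty]$ and $a,b\in(0,13c]$. With $\delta(t)=\max\{1,t/c\}^{1/2}$,
\[
  1\le\frac{w_{\bar c}(a,b)}{\delta(a)\,\delta(b)\,w_c(a,b)}\le4 .
\]
\end{proposition}

\begin{proof}
We may assume $a\ge b$. If $a\le c$, then $\delta(a)=\delta(b)=1$, and \eqref{eq:wbounds} gives
\[
  w_c(a,b)\le w_{\bar c}(a,b)\le 2a\le 2w_c(a,b).
\]
If $a>c$, let $b'=\max\{b,c\}\in[a/13,a]$. The denominator equals $\sqrt{ab'}$, and the numerator lies in $[a,a+b']$. The quotient therefore lies between $1$ and
\[
  \sqrt{a/b'}+\sqrt{b'/a}\le\sqrt{13}+1/\sqrt{13}<4 . \qedhere
\]
\end{proof}

\begin{proposition}[Exact reduction to the coarse level]\label{prop:reduce}
The operator $\cJ$ maps $T^H$ isometrically into $\hat T$, its adjoint maps $\hat T$ into $T^H$, and
\begin{equation}\label{eq:reduce}
  \hat\cA=\cJ\cA^H\cJ^*+c^H(I-\cJ\cJ^*)\qquad\text{on }\hat T .
\end{equation}
\end{proposition}

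\begin{proof}
Let $F_A=(I-A/c^H)_+$ and $F_A^H=(I-A^H/c^H)_+$, and define $F_B$ and $F_B^H$ likewise. By \eqref{eq:weight}, $\cW_{c^H}Z=c^H(Z-F_AZF_B)$. If $S_A$ or $S_B$ is zero, this is $c^HZ$ and the claim is clear.

Otherwise, $F_A$ vanishes on $S_A^\perp$, and $F_A^H$ vanishes on the additional coordinates. Hence $F_A=J_AF_A^HJ_A^\top$, and similarly for $B$. Writing $\cW^H$ for the operator $\cW_{c^H}$ built from $A^H$ and $B^H$, we obtain
\begin{equation}\label{eq:ambient}
  \cW_{c^H}=\cJ\cW^H\cJ^*+c^H(I-\cJ\cJ^*).
\end{equation}
By \eqref{eq:enrich}, the projector $P_{\hat\cU}$ maps $E_A$ onto the subspace $P_{\hat\cU}S_A\subseteq E_A$. Its restriction to $E_A$ is thus the orthogonal projector onto that subspace, which means that $P_{\hat\cU}J_A=J_AP_{\cU^H}$. In the same way, $P_{\hat\cV}J_B=J_BP_{\cV^H}$. Formula \eqref{eq:proj} now gives
\[
  \Pj_{\hat T}\cJ=\cJ\Pj_{T^H},\qquad \cJ^*\Pj_{\hat T}=\Pj_{T^H}\cJ^* .
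\]
Since $\cJ^*\cJ=I$, these identities give the mapping properties. Applying $\Pj_{\hat T}$ on both sides of \eqref{eq:ambient} gives \eqref{eq:reduce}.
\end{proof}

We can now state the main result.

\begin{theorem}[Uniform condition number]\label{thm:main}
Let $A$ and $B$ be positive diagonal matrices, and let $\cU$ and $\cV$ be arbitrary subspaces. On every level, the operator $\cC$ of Algorithm~\ref{alg:tmg} is self-adjoint and satisfies
\begin{equation}\label{eq:five}
  \cA^{-1}\preceq\cC\preceq5\,\cA^{-1}.
\end{equation}
In particular, the eigenvalues of $\cC\cA$ lie in $[1,5]$ at every $X\in\cM_r$, for all $n$ and $r$.
\end{theorem}

\begin{proof}
We argue by induction, starting from the coarsest level. Suppose first that a coarse level exists and satisfies \eqref{eq:five}. Step~3 computes $s^H=\cY g^H$, where
\[
  \cY=q(\cC^H\cA^H)\,\cC^H,\qquad q(t)=(24-9t+t^2)/16 .
\]
The operator $\cY$ is self-adjoint, and
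\[
  tq(t)-1=\frac{(t-1)(t-4)^2}{16},\qquad \frac54-tq(t)=\frac{(5-t)(t-2)^2}{16}.
\]
Thus $tq(t)\in[1,5/4]$ for $t\in[1,5]$, and $(\cA^H)^{-1}\preceq\cY\preceq\frac54(\cA^H)^{-1}$. Define
\[
  \hat\cC=\cJ\cY\cJ^*+(I-\cJ\cJ^*)/c^H\qquad\text{on }\hat T .
\]
By Proposition~\ref{prop:reduce},
\begin{equation}\label{eq:hat}
  \hat\cA^{-1}\preceq\hat\cC\preceq\tfrac54\hat\cA^{-1}.
\end{equation}
If there is no coarse level, then $\hat\cC=I/c^H=\hat\cA^{-1}$, so \eqref{eq:hat} holds as well.

Let $\cR=\Pj_{\hat T}\cD^{-1}\colon T\to\hat T$. Since $\cD^{-1}\hat T=T$, its adjoint is the bijection $\cR^*=\cD^{-1}|_{\hat T}$, and the algorithm computes $\cC=\cR^*\hat\cC\cR$. Put $\tilde\cA=\Pj_T\cD\cW_{c^H}\cD|_T$. For $\xi=\cR^*\hat\xi$, we have $\ip{\xi}{\tilde\cA\xi}=\ip{\hat\xi}{\hat\cA\hat\xi}$. Hence $\cR\tilde\cA\cR^*=\hat\cA$, that is, $\tilde\cA^{-1}=\cR^*\hat\cA^{-1}\cR$. Now \eqref{eq:hat} becomes
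\[
  \tilde\cA^{-1}\preceq\cC\preceq\tfrac54\tilde\cA^{-1}.
\]
The operator $\cD\cW_{c^H}\cD$ multiplies each entry by the denominator in Proposition~\ref{prop:weights}, taken with $c^H$ in place of $c$. That proposition gives an inequality between quadratic forms on all matrices, and in particular $\tilde\cA\preceq\cA\preceq4\tilde\cA$ on $T$. Therefore $\cA^{-1}\preceq\tilde\cA^{-1}\preceq4\cA^{-1}$, and \eqref{eq:five} follows.
\end{proof}

\subsection{Worst-case complexity}

\begin{theorem}[Cost of a cycle]\label{thm:cost}
Let Assumption~\ref{ass:weyl} hold, and let $X\in\cM_r$ be given in factored form in the eigenbases of $A$ and $B$. Building all levels, and each application of $\cC$, take $O(nr^2)$ operations. The implied constant depends only on $C_0$.
\end{theorem}

\begin{proof}
Number the levels from the finest, so that level $\ell$ has $c_\ell=13^{-\ell}c_0$. Let $m_\ell$ be the larger of its two matrix dimensions. The space $S_A$ used to build level $\ell\ge1$ is indexed by the original eigenvalues below $c_\ell$, and $\dim E_A\le2\dim S_A$. Hence
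\[
  m_\ell\le2C_0\,n\,13^{-\ell/2}.
\]
On every level, the two subspaces have dimension at most $\min\{r,m_\ell\}$.

To coarsen level $\ell$, we orthonormalize $D_AU$ to obtain a basis $\hat U$ of $\hat\cU$. Let $\hat U_S$ consist of the rows of $\hat U$ with $a_i<c^H$. Then $P_{\hat\cU}S_A=\hat U\operatorname{range}(\hat U_S^\top)$. Gram--Schmidt gives a basis of this space and a basis of its projection onto $S_A^\perp$. The latter supplies the additional columns of $J_A$. All of this takes $O(m_\ell r^2)$ operations, and the same holds for $B$.

In a cycle, $\cD^{-1}$ scales the factors of a tangent vector. The matrices $J_A$ and $J_B$ consist of coordinate vectors and at most $r$ other columns. By \eqref{eq:wbounds}, the weight of the coarse level acts as $Z\mapsto A^HZ+ZB^H-A^HZB^H/c^H$. Thus every operation other than a recursive call forms a matrix with $O(r)$ factor columns and projects it, at cost $O(m_\ell r^2)$. Level $\ell$ is visited $3^\ell$ times. Since $3<\sqrt{13}$, the total cost is
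\[
  O\Bigl(r^2\sum_{\ell}3^\ell m_\ell\Bigr)=O\Bigl(nr^2\sum_\ell(3/\sqrt{13})^\ell\Bigr)=O(nr^2). \qedhere
\]
\end{proof}

The standard estimate for preconditioned conjugate gradients gives the following consequence.

\begin{corollary}[Solution of tangent equations]\label{cor:cg}
Let $\cL$ be the five-point Laplacian plus any nonnegative multiple of the identity. Let $\mathcal H$ be self-adjoint with $\mu\cL\preceq\mathcal H\preceq\nu\cL$ and $\mu>0$. At every $X\in\cM_r$, the equation $\Pj_T\mathcal H\xi=g$ is solved to relative accuracy $\varepsilon\in(0,1)$ in the $\mathcal H$-norm by $O(\sqrt{\nu/\mu}\,\log(2/\varepsilon))$ iterations. Each takes one application of $\Pj_T\mathcal H$ and $O(nr^2+nr\log n)$ other operations.
\end{corollary}

This covers variable diffusion coefficients of bounded contrast. For $\mathcal H=\cL$, the convergence factor is $(\sqrt5-1)/(\sqrt5+1)<0.39$.

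\subsection{Local convergence of adaptive regularization}

We now minimize a function $f$ over $\cM_r$. Let $X=U\Sigma V^\top$ be a compact singular value decomposition. For a matrix $Z$, write
\[
  M=U^\top ZV,\qquad U_{\mathrm p}=ZV-UM,\qquad V_{\mathrm p}=Z^\top U-VM^\top .
\]
Then $\Pj_TZ=UMV^\top+U_{\mathrm p}V^\top+UV_{\mathrm p}^\top$. For $Z\in T$, the orthographic retraction \cite{AO} is
\begin{equation}\label{eq:retraction}
  \Ret_X(Z)=X+Z+U_{\mathrm p}(\Sigma+M)^{-1}V_{\mathrm p}^\top .
\end{equation}
We use the first-order adaptive regularization method of \cite[Appendix~A]{PRS}, with the regularization term $\frac\lambda2\ip{s}{\cC^{-1}s}$ in place of $\frac\lambda2\nF{s}^2$.

\begin{algorithm}[Adaptive regularization with TMG]\label{alg:ar}
Choose $X_0\in\cM_r$ and $\lambda_0\ge\lambda_{\min}>0$. While $g_k=\grad f(X_k)\ne0$, do the following.
\begin{enumerate}
\item Set $s_k=-\cC g_k/\lambda_k$, where $\cC$ is the cycle at $X_k$, and set $\mathrm{pred}_k=-\ip{g_k}{s_k}$.
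\item If $\Ret_{X_k}(s_k)$ is defined and $f(X_k)-f(\Ret_{X_k}(s_k))\ge\frac12\mathrm{pred}_k$, the iteration is \emph{successful}. Set $X_{k+1}=\Ret_{X_k}(s_k)$ and $\lambda_{k+1}=\max\{\lambda_{\min},\lambda_k/2\}$.
\item Otherwise, set $X_{k+1}=X_k$ and $\lambda_{k+1}=2\lambda_k$.
\end{enumerate}
\end{algorithm}

\begin{assumption}\label{ass:min}
We have $A,B\succeq I$. The matrix $X_*$ is a critical point of $f$ on $\cM_r$, with $\nL{X_*}\le K$ and $\sigma_r(X_*)\ge\sigma>0$. On the ball $\nL{Z-X_*}\le1$, the function $f$ is $C^3$, and its first three derivatives are bounded by $K$ as multilinear forms for $\nL{\cdot}$. For some $\nu\ge\mu>0$,
\[
  \mu\nL{\zeta}^2\le\Hess f(X_*)[\zeta,\zeta]\le\nu\nL{\zeta}^2\qquad\text{for all }\zeta\in\mathrm T_{X_*}\cM_r .
\]
\end{assumption}

\begin{theorem}[Local linear convergence]\label{thm:local}
Let Assumption~\ref{ass:min} hold, and put $\lambda_{\max}=\max\{\lambda_0,20\nu\}$. There is a radius $\varrho>0$, depending only on $K$, $\sigma$, $\mu$, $\nu$ and $\lambda_{\min}$, with the following property. If $\nL{X_0-X_*}\le\varrho$, then every successful iteration of Algorithm~\ref{alg:ar} satisfies
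\[
  0\le f(X_{k+1})-f(X_*)\le\Bigl(1-\frac{\mu}{2\lambda_{\max}}\Bigr)\bigl(f(X_k)-f(X_*)\bigr).
\]
At least $\frac12\bigl(k-\log_2(\lambda_{\max}/\lambda_0)\bigr)$ of the first $k$ iterations are successful.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants that depend only on $K$, $\sigma$, $\mu$ and $\nu$. Note that $\nF{Z}\le\nL{Z}$.

\emph{The retraction.} Let $X\in\cM_r$ satisfy $\nL{X-X_*}\le\frac12\min\{1,\sigma\}$. Then $\sigma_r(X)\ge\sigma/2$, so
\[
  \|A^{1/2}U\|_2=\|A^{1/2}XV\Sigma^{-1}\|_2\le2(K+1)/\sigma ,
\]
and the same bound holds for $B^{1/2}V$. For every matrix $Z$, it follows that
\[
  \nF{M}+\nF{A^{1/2}U_{\mathrm p}}+\nF{B^{1/2}V_{\mathrm p}}+\nL{\Pj_TZ}\le C\nL{Z}.
\]
Moreover, $\nL{YNY'^\top}\le2\nF{A^{1/2}Y}\|N\|_2\nF{B^{1/2}Y'}$ for all conforming matrices. By \eqref{eq:retraction}, the first three derivatives of $\Ret_X$ are therefore bounded by $C$, in the norm $\nL{\cdot}$, on the ball $\nL{s}\le\sigma/4$ of $T$.

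\emph{The pullback.} Let $\xi=\Pj_T(X_*-X)$, so that $\nL{\xi}\le C\nL{X-X_*}$. If this is at most $\sigma/4$, then $U^\top X_*V$ is invertible. A matrix of rank $r$ with this property is determined by its tangent projection, so $X_*=\Ret_X(\xi)$. In particular, $\nL{X-X_*}\le C\nL{\xi}$.

Put $\varphi=f\circ\Ret_X$. Since $X_*$ is critical on $\cM_r$, we have $\varphi'(\xi)=0$ and
\[
  \varphi''(\xi)[\zeta,\zeta]=\Hess f(X_*)\bigl[\mathrm D\!\Ret_X(\xi)\zeta,\,\mathrm D\!\Ret_X(\xi)\zeta\bigr].
\]
Here $\nL{\mathrm D\!\Ret_X(\xi)\zeta-\zeta}\le C\nL{\xi}\nL{\zeta}$, and the third derivative of $\varphi$ is bounded by $C$ near the origin. Hence there are $\varrho_1,\varrho_2>0$, depending only on $K,\sigma,\mu,\nu$, such that $\nL{X-X_*}\le\varrho_2$ implies $\nL{\xi}\le\varrho_1$ and
\begin{equation}\label{eq:convex}
  \tfrac\mu2\nL{\zeta}^2\le\varphi''(s)[\zeta,\zeta]\le2\nu\nL{\zeta}^2\qquad\text{for }\nL{s}\le\varrho_1 .
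\end{equation}
With $g=\grad f(X)$ and $\chi^2=\ip{g}{\cA^{-1}g}$, Taylor's formula then gives
\begin{equation}\label{eq:pl}
  \tfrac\mu4\nL{\xi}^2\le f(X)-f(X_*)\le\min\{\nu\nL{\xi}^2,\chi^2/\mu\},\qquad\chi\le2\nu\nL{\xi}.
\end{equation}

\emph{The iteration.} For $\eta>0$, let $\mathcal N$ be the set of $X\in\cM_r$ with $\nL{X-X_*}\le\varrho_2$ and $f(X)-f(X_*)\le\eta$. For $X\in\mathcal N$ and $\lambda\ge\lambda_{\min}$, Theorem~\ref{thm:main} and \eqref{eq:pl} show that the step $s=-\cC g/\lambda$ satisfies
\[
  \nL{s}\le5\chi/\lambda\le C\sqrt\eta/\lambda_{\min},\qquad\text{and also}\qquad\nL{X-X_*}\le C\sqrt\eta .
\]
Choose $\eta$ so small that these bounds imply $\nL{s}\le\varrho_1$ and $\nL{\Ret_X(s)-X_*}\le\varrho_2$. Since $f$ never increases along the iteration, $\mathcal N$ is then invariant. By \eqref{eq:pl}, it contains all points of $\cM_r$ within some distance $\varrho$ of $X_*$, with $\varrho$ as in the statement.

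On $\mathcal N$, Theorem~\ref{thm:main} gives $\nL{s}^2\le5\,\mathrm{pred}/\lambda$. By \eqref{eq:convex},
\[
  f(X)-\varphi(s)\ge\mathrm{pred}-\nu\nL{s}^2\ge(1-5\nu/\lambda)\,\mathrm{pred}.
\]
So the iteration is successful when $\lambda\ge10\nu$, and $\lambda_k\le\lambda_{\max}$ for all $k$. By Theorem~\ref{thm:main} and \eqref{eq:pl}, a successful iteration lowers $f$ by at least
\[
  \frac{\mathrm{pred}}2\ge\frac{\chi^2}{2\lambda_{\max}}\ge\frac{\mu}{2\lambda_{\max}}\bigl(f(X)-f(X_*)\bigr).
\]
Finally, if $j$ of the first $k$ iterations are successful, then $\lambda_02^{k-2j}\le\lambda_k\le\lambda_{\max}$, which gives the last claim.
\end{proof}

\begin{remark}
At a critical point, \eqref{eq:retraction} gives
\[
  \Hess f(X_*)[\zeta,\zeta]=f''(X_*)[\zeta,\zeta]+2\ip{\nabla f(X_*)}{U_{\mathrm p}\Sigma^{-1}V_{\mathrm p}^\top}.
\]
The last term is at most $\theta\nL{\zeta}^2$ in modulus, where $\theta=\|\nabla f(X_*)\|_2/\sigma_r(X_*)$. If $\mu_0\cL\preceq f''(X_*)\preceq\nu_0\cL$ and $\theta<\mu_0$, we may thus take $\mu=\mu_0-\theta$ and $\nu=\nu_0+\theta$. When the unconstrained minimizer has rank $r$, we have $\theta=0$, and the rate does not depend on its singular values.
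\end{remark}

\section{Extension to tensor trains}\label{sec:tt}

In this section, $\cL$ is the finite difference Laplacian on $(0,1)^d$. In the sine basis, it multiplies the entry $(i_1,\dots,i_d)$ of a tensor by $a_{i_1}+\dots+a_{i_d}$, with $a_i$ as in \eqref{eq:eigs}.

\subsection{Background material}
Let $X\in(\R^n)^{\otimes d}$ have tensor-train ranks $r_0=1,r_1,\dots,r_{d-1},r_d=1$, all at most $r$. Let $G_k(i)$ and $H_k(i)$, of size $r_{k-1}\times r_k$, be the slices of its left-orthogonal and right-orthogonal cores. For a tuple $\theta=(\theta_1,\dots,\theta_d)$ of cores of the same sizes, define
\begin{align*}
  (\Psi\theta)(i_1,\dots,i_d)&=\sum_{k=1}^dG_1(i_1)\cdots G_{k-1}(i_{k-1})\,\theta_k(i_k)\,H_{k+1}(i_{k+1})\cdots H_d(i_d),\\
  (\Gamma\theta)_k(i)&=\theta_k(i)-G_k(i)\sum_{j=1}^nG_k(j)^\top\theta_k(j)\quad(k<d),\qquad(\Gamma\theta)_d=\theta_d .
\end{align*}
The operator $\Gamma$ is an orthogonal projector, and $\Psi$ maps its range isometrically onto the tangent space at $X$; see \cite{HRS,KSV}. We identify these two spaces, so that $\cA=\Gamma\Psi^*\cL\Psi$ on the range of $\Gamma$.

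Let $Q_N$ set to zero all slices $\theta_k(i)$ with $i>N$. We use two facts.
\begin{enumerate}
\item[(a)] The operator $Q_N\Gamma Q_N$ can be applied in $O(dNr^3)$ operations.
\item[(b)] If $F$ is diagonal with $F_{ii}=0$ for $i>N$, then $\Psi^*F^{\otimes d}\Psi$ is unchanged by multiplication with $Q_N$ on either side, and it can be applied in $O(dNr^3)$ operations.
\end{enumerate}
Fact (a) is read off from the formula for $\Gamma$. For (b), note that $\Psi\theta$ is a tensor train with interior slices $\left[\begin{smallmatrix}G_k(i)&\theta_k(i)\\0&H_k(i)\end{smallmatrix}\right]$, and that $F^{\otimes d}$ multiplies slice $i$ by $F_{ii}$. To apply $\Psi^*$, one contracts this train with the $G_k$ from the left and with the $H_k$ from the right, and multiplies each slice by the two adjacent partial contractions. Only slices with $i\le N$ occur.

\subsection{A nearly optimal cycle}
Let $c_\ell=4^{\ell+1}$, $F_\ell=(I-A/c_\ell)_+$ and $\cK_\ell=\Psi^*F_\ell^{\otimes d}\Psi$. On the range of $\Gamma$, set
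\[
  \cA_\ell=c_\ell(I-\Gamma\cK_\ell).
\]
Starting from $\cC_0=I/c_0$ and $\kappa_0=1$, define
\begin{equation}\label{eq:wcycle}
  \cC_{\ell+1}=\frac{(1+\kappa_\ell)\cC_\ell-\cC_\ell\cA_\ell\cC_\ell}{\kappa_\ell},\qquad
  \kappa_{\ell+1}=\frac{(1+\kappa_\ell)^2}{\kappa_\ell}.
\end{equation}

\begin{theorem}[Tensor trains]\label{thm:tt}
Let $p=\lceil\log_2((n+1)\sqrt d)\rceil$. At every tensor $X$ whose tensor-train ranks are at most $r$,
\[
  \cA^{-1}\preceq\cC_p\preceq(5p+2)\,\cA^{-1},
\]
and $\cC_p$ can be applied in $O(d^{3/2}nr^3\log(dn))$ operations. Hence $\cA\xi=g$ can be solved to relative accuracy $\varepsilon\in(0,1)$ in the energy norm in $O\bigl(d^{3/2}nr^3\log^{3/2}(dn)\log(2/\varepsilon)\bigr)$ operations.
\end{theorem}

\begin{proof}
\emph{The weights.} Fix an index $(i_1,\dots,i_d)$, and let
\[
  \alpha=\sum_ka_{i_k},\qquad\omega(t)=1-\prod_k(1-ta_{i_k})_+ .
\]
The operator $\cA_\ell$ is the compression to the tangent space of the multiplier $c_\ell\,\omega(1/c_\ell)$. A product of nonnegative, nonincreasing, convex functions is convex. So $\omega$ is nondecreasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega'(0)=\alpha$. It follows that
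\[
  c\,\omega(1/c)\le4c\,\omega(1/(4c))\le\min\{4c\,\omega(1/c),\alpha\}.
\]
Moreover, $\omega(t)\ge1-e^{-t\alpha}\ge(1-e^{-1})t\alpha$ when $t\alpha\le1$. By \eqref{eq:eigs}, $F_0=0$ and $c_p\ge\alpha$. We conclude that
\begin{equation}\label{eq:chain}
  \cA_0=c_0I,\qquad\cA_\ell\preceq\cA_{\ell+1}\preceq4\cA_\ell,\qquad\cA_p\preceq\cA\preceq\frac e{e-1}\cA_p .
\end{equation}

\emph{The condition number.} We claim that $\cA_\ell^{-1}\preceq\cC_\ell\preceq\kappa_\ell\cA_\ell^{-1}$, which is clear for $\ell=0$. The polynomial $t(1+\kappa-t)/\kappa$ maps $[1,\kappa]$ into $[1,(1+\kappa)^2/(4\kappa)]$. If the claim holds for $\ell$, then
\[
  \cA_\ell^{-1}\preceq\cC_{\ell+1}\preceq\tfrac14\kappa_{\ell+1}\cA_\ell^{-1},
\]
and \eqref{eq:chain} gives the claim for $\ell+1$. Since $\kappa_{\ell+1}=\kappa_\ell+2+1/\kappa_\ell\le\kappa_\ell+3$, we have $\kappa_p\le3p+1$. The last part of \eqref{eq:chain} gives the stated bound.

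\emph{The cost.} Write $Q^\ell=Q_N$ with $N=\min\{n,2^\ell\}$. By \eqref{eq:eigs}, fact (b) applies to $\cK_\ell$ with this $N$. We show by induction that there are a scalar $\beta_\ell$ and a linear map $\Phi_\ell$ of the range of $Q^\ell$ into itself such that
\begin{equation}\label{eq:form}
  \cC_\ell g=\beta_\ell g+\Gamma\Phi_\ell Q^\ell g\qquad\text{for all }g=\Gamma g .
\end{equation}
For $\ell=0$, take $\Phi_0=0$. Assume \eqref{eq:form} for $\ell$, and consider vectors $y=\tau g+\Gamma\vartheta$ with $\tau\in\R$ and $\vartheta=Q^\ell\vartheta$. Then
\begin{align*}
  Q^\ell y&=\tau Q^\ell g+Q^\ell\Gamma Q^\ell\vartheta,\\
  \cC_\ell y&=\beta_\ell\tau g+\Gamma\bigl(\beta_\ell\vartheta+\Phi_\ell Q^\ell y\bigr),\\
  \cA_\ell y&=c_\ell\tau g+\Gamma\bigl(c_\ell\vartheta-c_\ell\cK_\ell Q^\ell y\bigr).
\end{align*}
Thus $\cC_\ell$ and $\cA_\ell$ preserve this form, and the pair $(\tau,\vartheta)$ can be updated from $Q^\ell g$ alone. Start from $(\tau,\vartheta)=(1,0)$, apply $\cC_\ell$, $\cA_\ell$ and $\cC_\ell$ in turn, and form the combination \eqref{eq:wcycle}. This gives \eqref{eq:form} for $\ell+1$.

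By facts (a) and (b), the resulting map $\Phi_{\ell+1}$ needs two calls of $\Phi_\ell$ and $O(d\,2^\ell r^3)$ other operations. So $\Phi_p$ costs $O(d\,p\,2^pr^3)$, where $2^p\le2(n+1)\sqrt d$. The final application of $\Gamma$ costs $O(dnr^3)$, and the sine transforms cost $O(dnr^2\log n)$.

For the last claim, $\cL$ has tensor-train operator ranks at most two, so $\cA$ can be applied in $O(dnr^3)$ operations. Preconditioned conjugate gradients need $O(\sqrt p\,\log(2/\varepsilon))$ iterations.
\end{proof}

\section{Comparisons with existing preconditioners}\label{sec:compare}

We return to the five-point Laplacian and consider three other approaches to \eqref{eq:tangent}.

The \emph{projected inverse} is $\Pj_T\cL^{-1}|_T$. It is the idealized form of any ambient solver followed by a projection. It also describes the additive version of the usual hierarchy of fixed-rank manifolds, provided that points and tangent vectors are restricted by the same map $Z\mapsto RZR^\top$ and that the rank is preserved. Such a map sends tangent spaces into tangent spaces, so all intermediate projections drop out. What remains is the ambient multilevel preconditioner compressed to $T$.

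The \emph{block Jacobi} preconditioner is the sum of the exact solves on $\R^n\otimes\cV$ and $\cU\otimes\R^n$. It is the matrix case of the overlapping preconditioner in \cite{KSV}.

The \emph{tangent-space ADI iteration} of \cite{BKR}, with symmetric shifts $\tau_j>0$, is
\[
  \xi_j=\xi_{j-1}+\mathcal G_j^{-1}(g-\cA\xi_{j-1}),\qquad
  \mathcal G_j\zeta=\frac1{2\tau_j}\Pj_T\bigl((A+\tau_jI)\zeta(A+\tau_jI)\bigr).
\]
Without the projector, $O(\log n)$ suitably chosen shifts halve the error.

\begin{proposition}[Lower bounds at rank one]\label{prop:lower}
Let $n\ge4$, and let $\kappa=a_n/a_1$, which is of order $n^2$. Consider $X=uu^\top$ with $u=e_1+\epsilon e_n$ in the sine basis.
\begin{enumerate}
\item[(i)] For $\epsilon=1$, the projected inverse gives a condition number of at least $\kappa/30$.
\item[(ii)] For $\epsilon=\kappa^{-1/4}$, block Jacobi gives a condition number of at least $\sqrt\kappa/4$.
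\item[(iii)] For $\epsilon=\kappa^{-1/4}$, there is an initial error whose energy norm is not halved by fewer than $\kappa^{1/4}/10$ steps of tangent-space ADI, whatever the symmetric shifts.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $1<j<n$, we have $\Pj_T(xe_j^\top)=P_\cU xe_j^\top$. Hence $ue_j^\top$ is an eigenvector of both $\cA$ and $\Pj_T\cL^{-1}|_T$. The product of the two eigenvalues is
\[
  \frac{(1+t_j)^2}{4t_j},\qquad t_j=\frac{a_n+a_j}{a_1+a_j}.
\]
Since $a_2\le4a_1$, the product is at least $\kappa/20$ for $j=2$. Since $a_n\le2a_{n-1}$, it is at most $4/3$ for $j=n-1$.

(ii) Let $v=e_1-\epsilon e_n$ and
\[
  \xi=\tfrac12(vu^\top+uv^\top)=e_1e_1^\top-\epsilon^2e_ne_n^\top\in T .
\]
Since $a_n\epsilon^4=a_1$, we have $\nL{\xi}^2=4a_1$. The splittings of $\xi$ into the two subspaces are
\[
  \xi'=(v/2+tu)u^\top,\qquad\xi''=u(v/2-tu)^\top,\qquad t\in\R .
\]
In each of these matrices, the squares of the entries $(1,n)$ and $(n,1)$ add up to at least $\epsilon^2/2$. Therefore $\nL{\xi'}^2+\nL{\xi''}^2\ge a_n\epsilon^2=a_1\sqrt\kappa$. The quadratic form of the inverse of an additive preconditioner is the minimum of this sum over all splittings \cite{Xu}. So the smallest eigenvalue of the preconditioned operator is at most $4/\sqrt\kappa$. The largest is at least $1$, because that operator is a sum of two $\cA$-orthogonal projectors.

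(iii) Take the same $\xi$ as the initial error. Fix a shift $\tau$, with operator $\mathcal G$ and weights $k_{il}=(a_i+\tau)(a_l+\tau)/(2\tau)$. Since $2k_{il}\ge a_i+a_l$, we have $\cA\preceq2\mathcal G$. Thus the error propagator $I-\mathcal G^{-1}\cA$ does not increase $\nL{\cdot}$.

For $\zeta\in T$, put $x=\zeta_{11}$ and $y=\zeta_{nn}/\epsilon^2$. The vector $z=\epsilon e_1-e_n$ is orthogonal to $u$, so $z^\top\zeta z=0$, that is, $\zeta_{1n}+\zeta_{n1}=\epsilon(x+y)$. With $m=k_{1n}\epsilon^2\ge a_1\sqrt\kappa/2$, we get
\[
  \ip{\zeta}{\mathcal G\zeta}\ge k_{11}x^2+k_{nn}\epsilon^4y^2+\tfrac m2(x+y)^2 .
\]
The product of the first two coefficients is $m^2$, so one of them is at least $m$. By the Cauchy--Schwarz inequality, $(x-y)^2\le6\bigl(x^2+\frac12(x+y)^2\bigr)$, and the same holds with $x$ and $y$ exchanged. Hence $(x-y)^2\le6\ip{\zeta}{\mathcal G\zeta}/m$. Since $\ip{\cA\xi}{\zeta}=2a_1(x-y)$,
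\[
  \ip{\cA\xi}{\zeta}^2\le12\kappa^{-1/2}\nL{\xi}^2\ip{\zeta}{\mathcal G\zeta}.
\]
The choice $\zeta=\mathcal G^{-1}\cA\xi$ gives
\[
  \nL{\mathcal G^{-1}\cA\xi}^2\le2\ip{\zeta}{\mathcal G\zeta}\le24\kappa^{-1/2}\nL{\xi}^2 .
\]
Each error propagator therefore moves $\xi$ by at most $5\kappa^{-1/4}\nL{\xi}$. Since all of them are nonexpansive, a telescoping sum shows that the error after $k$ steps has norm at least $(1-5k\kappa^{-1/4})\nL{\xi}$.
\end{proof}

These are worst-case statements, and they are compatible with the good performance reported in \cite{SV,PRS,KSV,BKR}. They show that, for these three approaches, a uniform bound needs assumptions on the base point.

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that the five-point Laplacian can be preconditioned on every tangent space of the fixed-rank matrix manifold with condition number at most $5$. Apart from sine transforms, the cost is that of a bounded number of tangent projections. The construction needs neither a lower bound on the singular values nor a coarse grid that resolves the singular vectors. It yields mesh-independent local linear convergence for adaptive regularization near nondegenerate minimizers, and a nearly optimal solver on tangent spaces of tensor trains.

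Several questions remain open. We have not studied rounding errors or tested the cycles numerically. We do not know whether one recursive call per level can give a uniform bound at the same cost, or whether the logarithms in Theorem~\ref{thm:tt} can be removed. Finally, TMG does not precondition the curvature term of the Riemannian Hessian, which enters Theorem~\ref{thm:local} through the ratio $\nu/\mu$.

\end{document}
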